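# Convergence rate of the aggregation smoothing for bounded linear programs with complementarity constraints, without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the aggregation (log-sum-exp) smoothing, with parameter $t$, of linear programs with vertical complementarity constraints over a bounded polyhedron. No constraint qualification, strict complementarity or uniqueness is assumed. Each of the sets of feasible points, KKT points, second-order points, local minimizers and global minimizers of the smoothed problem is either empty for all small $t$, or within Hausdorff distance $O(t)$ of a fixed finite union of polytopes. Every limit point is reached by a path that is affine in $t$ up to an exponentially small error. The limit may miss the true solution. A two-sided version of the smoothing avoids this on every feasible instance, and one extrapolation step then gives the optimal value with exponentially small error. By contrast, the Fischer–Burmeister smoothing can have an error of order $t^{2^{-N}}$ with $O(N)$ variables. We also prove a converse. If a convex smoothing curve decays no faster than $\exp(-s^N)$ for some $N$, and its optimal values converge at the rate $O(t)$ on all such programs whose smoothings are feasible, then its tail is exponential.

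**Keywords** MPCC · Vertical complementarity · Aggregation function · Rate of convergence · Logarithmic limit set

## 1 Introduction

This paper concerns the linear program with vertical complementarity constraints

$$\begin{array}{ll}\text{minimize}& f(z)=c^Tz\\ \text{subject to}& \min\{G_{i1}(z),\dots,G_{ik}(z)\}=0,\quad i=1,\dots,m,\\ & z\in X=\{z\in\mathbb R^n\mid g(z)\le0,\ h(z)=0\}.\end{array}\tag{1}$$

Throughout, $k\ge2$, the functions $G_{ij}(z)=a_{ij}^Tz+b_{ij}$, $g$ and $h$ are affine, and $X$ is bounded. For $k=2$, problem (1) is a mathematical program with complementarity constraints (MPCC) with affine data. The aggregation function

$$G_i(t,z)=-t\ln\sum_{j=1}^k\exp(-G_{ij}(z)/t),\qquad t>0,$$

satisfies

$$\min_jG_{ij}(z)-t\ln k\le G_i(t,z)\le\min_jG_{ij}(z).\tag{2}$$

Yin and Zhang (2006) used it to form the smooth problems

$$(\mathbf P_t)\qquad\text{minimize } f(z)\quad\text{subject to}\quad G_i(t,z)=0\ \ (i=1,\dots,m),\quad z\in X.$$

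For $k=2$ and nonlinear data, they showed that a limit of second-order points is B-stationary under the linear independence constraint qualification (LICQ) and upper level strict complementarity (ULSC). They also noted that the construction applies to every $k$. We ask what the solutions of $(\mathbf P_t)$ approach when no regularity condition holds, how fast they do so, and whether the answer distinguishes the aggregation function from other smoothing functions.

The usual alternatives are the smoothed minimum and Fischer–Burmeister functions (Facchinei et al. 1999; Fukushima and Pang 1999). After a change of parameter, both replace complementarity by $G_{i1}G_{i2}=t^2$. Rates for this equation and its inequality version were obtained by Bouza and Still (2007) and Ralph and Wright (2004), under constraint qualifications and, for solutions, growth conditions. Lämmel and Shikhman (2025) trace nondegenerate stationary points under LICQ. Wang et al. (2026) treat vertical constraints by a different smoothing, under tailored regularity assumptions. For vertical complementarity problems without an objective, Peng and Lin (1999) and Qi and Liao (1999) studied the aggregation function under $P_0$-type hypotheses.

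The closest result known to us is due to Cominetti and San Martín (1994). They proved that the exponential penalty trajectory of a linear program, even a degenerate one, is a straight line up to an exponentially small error. Weed (2018) gave explicit bounds for the entropic penalty. These results rely on convexity, whereas the feasible set of $(\mathbf P_t)$ can be nonconvex, singular or disconnected.

We show that the straight-line behavior persists for (1), and that the whole sets of feasible, stationary and optimal points, when nonempty, converge at the rate $O(t)$ (Theorem 3.1). For rational data, the constant and the threshold on $t$ in this estimate have polynomial bit size. The limit of the feasible sets can be an arbitrary polyhedral part of a feasible cube (Proposition 3.1). We therefore also treat the relaxation

$$(\mathbf R_t)\qquad\text{minimize } f(z)\quad\text{subject to}\quad -t\ln k\le G_i(t,z)\le0\ \ (i=1,\dots,m),\quad z\in X,$$

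whose value has the correct limit whenever (1) is feasible. The Fischer–Burmeister smoothing admits no exponent valid for all instances (Example 4.1). Among convex smoothing curves with a mild lower bound on the tail, the rate $O(t)$ forces an exponential tail (Theorem 4.1).

Our starting point is the logarithmic substitution of tropical geometry (Viro 2001), and polyhedrality of the limit comes from Alessandrini (2013). Metric estimates for logarithmic images were given for polyhedra by Allamigeon et al. (2018) and for complex hypersurfaces by Avendaño et al. (2018). Theorem 4.1 is related in spirit to the growth dichotomy of Miller and Starchenko (1998), but uses no model theory.

Section 2 collects the tools. Section 3 treats the aggregation method and section 4 treats other smoothing methods. Section 5 contains further remarks.

Some notation: $\|\cdot\|$ is the maximum norm and $d_H$ is the associated Hausdorff distance. The feasible set and optimal value of (1) are $\mathcal F$ and $v^*$. A *pair* $(a,b)$ means the constraint $\min\{a,b\}=0$. For rational data of total bit size $L\ge2$, the letter $E$ denotes a bound of the form $2^{L^{O(1)}}$ with an absolute implied constant. It may increase from line to line.

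## 2 Preliminaries

Put $\eta_{ij}=\exp(-G_{ij}(z)/t)$. At a feasible point of $(\mathbf P_t)$ we have $\sum_j\eta_{ij}=1$ and

$$\nabla_zG_i=\sum_j\eta_{ij}a_{ij},\qquad \nabla_z^2G_i=-\frac1t\Big(\sum_j\eta_{ij}a_{ij}a_{ij}^T-\nabla_zG_i\nabla_zG_i^T\Big).$$

Such a point is a *KKT point* if there are multipliers with

$$c-\sum_i\nu_i\sum_j\eta_{ij}a_{ij}+\nabla g\,\lambda+\nabla h\,\mu=0,\qquad\lambda\ge0,\quad\lambda^Tg(z)=0.\tag{3}$$

It is a *second-order point* if the multipliers can be chosen so that also

$$\sum_i\nu_i\sum_j\eta_{ij}(a_{ij}^Td)^2\ge0\tag{4}$$

for every $d$ orthogonal to the gradients of all active constraints. This is the second-order necessary condition used by Yin and Zhang.

A set or function is *definable* if it can be described using polynomial inequalities with real coefficients, powers $x\mapsto x^r$ ($x>0$) with fixed real exponents, Boolean operations, and quantifiers over real variables. We use the following known results.

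**Proposition 2.1** (Miller 1994a,b; van den Dries 1998; Alessandrini 2013)

(i) *A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. If the members of a definable family $(V_\tau)_{\tau>0}$ are discrete, then for small $\tau$ they consist of the values of a fixed finite list of definable functions.*

(ii) *A definable function $\varphi:(0,\varepsilon)\to\mathbb R$ either vanishes near $0$, or satisfies $\varphi(\tau)\sim\gamma\tau^\alpha$ as $\tau\downarrow0$, with $\gamma\ne0$ and $\alpha\in\mathbb R$.*

(iii) *If $V\subset(0,\infty)^N$ is definable, then the limits of the sequences $\varepsilon_l\ln x^l$, with $x^l\in V$ and $0<\varepsilon_l\to0$, form a finite union of closed polyhedral cones. The logarithm is taken componentwise.*

**Proposition 2.2** (Basu et al. 2006, Chapter 14) *Suppose that a formula has $\omega\ge1$ blocks of quantifiers and $N\ge2$ variables, and involves only integer polynomials of degree at most $d\ge2$ and coefficient bit size at most $B$. Then it is equivalent to a quantifier-free formula whose integer polynomials have degree at most $d^{N^{O(\omega)}}$ and bit size at most $Bd^{N^{O(\omega)}}$.*

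We now introduce the variables

$$\tau=e^{-1/t},\qquad w_p=e^{-z_p/t}\quad(p=1,\dots,n).\tag{5}$$

A family of sets $S_t\subset\mathbb R^n$ is called *tame* if $\hat S=\{(w,\tau)\mid t>0,\ z\in S_t\}$ is definable. A real function $u(t)$ is *tame* if $\tau\mapsto e^{-u(t)/t}$ is definable.

For rational data, call a set or function *short* if it is described by a formula as in Proposition 2.2 with $\omega=O(1)$, $N=L^{O(1)}$ and $d,B\le E$. For tame objects this term refers to their description in the variables (5).

**Lemma 2.1** *Let $S_t$ be one of the following:*

- *the set of feasible points, of local minimizers or of global minimizers of $(\mathbf P_t)$ or of $(\mathbf R_t)$;*
- *the set of KKT points or of second-order points of $(\mathbf P_t)$.*

*Then $S_t$ and its set of isolated points are tame. Where the sets involved are nonempty, so are the functions*

$$\operatorname{dist}(x,S_t)\ \ (x\text{ fixed}),\qquad d_H(S_t,S_{t/2}),\qquad\inf_{S_t}f.$$

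*For rational data, $S_t$ and the last two functions are short.*

*Proof* For every affine function and all points $z,z'$,

$$e^{-(a^Tz+b)/t}=\tau^b\prod_pw_p^{a_p},\qquad e^{\|z-z'\|/t}=\max_p\max\Big\{\frac{w_p}{w_p'},\frac{w_p'}{w_p}\Big\}.\tag{6}$$

Thus each $\eta_{ij}$ is a monomial in $(w,\tau)$. The signs of the components of $g$ and $h$, and comparisons between values of $f$, are comparisons between monomials. The smoothed constraints read $\sum_j\eta_{ij}=1$ or $1\le\sum_j\eta_{ij}\le k$.

The last condition in (3) says that $\lambda_r=0$ or $g_r(z)=0$ for each $r$. The other conditions in (3) and (4) are polynomial in $\eta$, $d$ and the multipliers. For fixed $t$ the map $z\mapsto w$ is a homeomorphism, so local minimality and isolation can be expressed in $w$. Halving $t$ squares both $w$ and $\tau$. Finally, infima and suprema are expressed by quantifiers. Together with (6), this proves tameness.

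For rational data, let $q\le E$ be a common denominator. A monomial $y$ from (6) is specified by $y>0$ and $y^q=\tau^{qb}\prod_pw_p^{qa_p}$. After clearing negative exponents, this is a polynomial equation of degree at most $E$. Each description above quantifies over a bounded number of vectors of length $L^{O(1)}$. Hence the stated objects are short. □

**Lemma 2.2** *If $u$ is tame and defined for all small $t>0$, then there are $\alpha,\beta\in\mathbb R$ and $\kappa>0$ such that*

$$u(t)=\alpha+\beta t+O(e^{-\kappa/t}).\tag{7}$$

*If $u$ is short, then $|\beta|\le E$, and for $0<t\le1/E$ the function is defined and the remainder is at most $e^{-1/(Et)}$ in modulus.*

*Proof* Let $\varphi(\tau)=e^{-u(t)/t}>0$. By Proposition 2.1(ii), $\varphi(\tau)=\gamma\tau^\alpha(1+\rho(\tau))$ with $\gamma>0$ and $\rho(\tau)\to0$. Therefore

$$u(t)=\alpha-t\ln\gamma-t\ln(1+\rho(\tau)).\tag{8}$$

Since $\rho$ is definable, the same proposition gives $\rho=O(\tau^\kappa)$ for some $\kappa>0$. This proves (7) with $\beta=-\ln\gamma$.

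For the second assertion we use two consequences of Proposition 2.2.

(a) A nonzero boundary point $x$ of a short subset of $\mathbb R$ satisfies $\big|\ln|x|\big|\le E$. Indeed, $x$ is a root of a nonzero integer polynomial of bit size at most $E$, and Cauchy's root bound applies to $x$ and to $1/x$.

(b) If a short function $\chi$ is asymptotic to a nonzero multiple of $\tau^r$, then $r$ is a quotient of integers of modulus at most $E$. Indeed, the graph of $\chi$ has no interior. So some nonzero polynomial $P$ of degree at most $E$ from its quantifier-free description vanishes at $(\tau,\chi(\tau))$ along a sequence $\tau\downarrow0$. The least value of $i+jr$ over the monomials $\tau^i\chi^j$ of $P$ must then be attained twice, which gives the claim.

By (b), $\varphi(\tau)/\tau^\alpha$ is short. Its limit forms a short singleton $\{\gamma\}$, so $|\ln\gamma|\le E$ by (a). It follows that $\rho$ is short. By (b), either $\rho$ vanishes near $0$, or its exponent is at least $1/D$ for a positive integer $D\le E$. In the first case take $D=1$.

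The set of $\tau\in(0,1)$ at which $\rho$ is defined and $\rho(\tau)^{2D}\le\tau$ is short and contains an interval $(0,\varepsilon)$. By (a) it contains $(0,e^{-E})$. On this interval $|\rho|\le e^{-1/(2Dt)}$, and (8) gives the assertion after enlarging $E$. □

## 3 Convergence rate of the aggregation method

We now prove the main result.

**Theorem 3.1** *Let the data of (1) be affine, let $X$ be bounded, and let $S_t$ be one of the families in Lemma 2.1. Then $S_t$ is either empty for all small $t$ or nonempty for all small $t$. In the second case there is a nonempty finite union of polytopes $S_0\subset\mathcal F$ with the following properties.*

(i) $d_H(S_t,S_0)=O(t)$.

(ii) *For every $\bar z\in S_0$ there are $\xi\in\mathbb R^n$, $\kappa>0$ and a path $z(t)\in S_t$ such that*

$$z(t)=\bar z+t\xi+O(e^{-\kappa/t}).\tag{9}$$

*For small $t$, all isolated points of $S_t$ lie on finitely many paths of this form.*

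(iii) *For rational data, $S_t\neq\emptyset$ and $d_H(S_t,S_0)\le Et$ whenever $0<t\le1/E$.*

*Proof* The set of $\tau$ for which $S_t\ne\emptyset$ is definable, so the alternative follows from Proposition 2.1(i). Assume the second case.

We first show that $S_t$ converges. By Lemmas 2.1 and 2.2, the limit

$$\delta(x)=\lim_{t\downarrow0}\operatorname{dist}(x,S_t)$$

exists for every $x$. Distance functions are 1-Lipschitz, so the convergence is uniform on the compact set $X$. Put $S_0=\{x\in X\mid\delta(x)=0\}$. Then $\sup_{x\in S_0}\operatorname{dist}(x,S_t)\to0$.

If $t_l\to0$ and $z^l\in S_{t_l}$ tends to $x$, then $\delta(x)=0$. Thus $S_0$ is exactly the set of such limits. Compactness shows that $S_0\neq\emptyset$ and $\sup_{z\in S_t}\operatorname{dist}(z,S_0)\to0$. Hence

$$d_H(S_t,S_0)\to0.\tag{10}$$

By (2), every $z\in S_t$ satisfies $|\min_jG_{ij}(z)|\le t\ln k$, so $S_0\subset\mathcal F$.

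Let $\mathcal A$ be the union of cones that Proposition 2.1(iii) associates with $\hat S$. We have $\varepsilon_l\ln(w^l,\tau_l)=-(\varepsilon_l/t_l)(z^l,1)$. This tends to $-(x,1)$ if and only if $\varepsilon_l/t_l\to1$ and $z^l\to x$. Therefore $S_0=\{x\mid-(x,1)\in\mathcal A\}$. Being bounded, it is a finite union of polytopes.

Next apply Lemma 2.2 to $u(t)=d_H(S_t,S_{t/2})$. By (10) its constant term is zero. So there are $C,t_0>0$ with $u(t)\le Ct$ for $t\le t_0$. The triangle inequality and (10) give

$$d_H(S_t,S_0)\le\sum_{l\ge0}u(2^{-l}t)\le2Ct,\qquad t\le t_0.$$

This proves (i). For rational data $u$ is short. Since $e^{-1/(Et)}\le Et$, we can take $C\le E$ and $t_0\ge1/E$, which proves (iii).

For $\bar z\in S_0$, the sets $\{z\in S_t\mid\|z-\bar z\|\le3Ct\}$ are nonempty for $t\le t_0$, and they are tame by (6). A definable selection gives a path $z(t)\to\bar z$ with tame coordinates. Lemma 2.2 yields (9). The isolated points of $S_t$ form a tame family of discrete sets, so the last claim of (ii) follows in the same way from Proposition 2.1(i). □

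Write $v(t)$ and $v_R(t)$ for the optimal values of $(\mathbf P_t)$ and $(\mathbf R_t)$. Let $\mathcal F_0$ be the limit of the feasible sets of $(\mathbf P_t)$.

**Corollary 3.1** *If $(\mathbf P_t)$ is feasible for all small $t$, then*

$$v(t)=\min_{\mathcal F_0}f+\beta t+O(e^{-\kappa/t})$$

*for some $\beta\in\mathbb R$ and $\kappa>0$. If (1) is feasible, then $v_R$ has an expansion of the same form with constant term $v^*$, and*

$$2v_R(t/2)-v_R(t)=v^*+O(e^{-\kappa/t}).$$

*For rational data, these remainders are at most $e^{-1/(Et)}$ in modulus for $t\le1/E$.*

*Proof* Apply Lemma 2.2 to the optimal values. By Theorem 3.1, each constant term is the minimum of $f$ over the limit of the feasible sets. By (2), the feasible set of $(\mathbf R_t)$ contains $\mathcal F$, so its limit equals $\mathcal F$. □

Along a path (9), the weights $\eta_{ij}$ of the active functions have positive limits. This is the condition that Yin and Zhang (2006, Corollary 3.1) offer as a substitute for ULSC. Their argument therefore needs neither assumption when the data are affine. Put $A_i=\{j\mid G_{ij}(\bar z)=0\}$. LICQ at $\bar z$ means that the vectors $a_{ij}$ with $j\in A_i$, together with the gradients of the active components of $g$ and of $h$, are linearly independent.

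**Corollary 3.2** *Let $\bar z$ be a limit of second-order points of $(\mathbf P_{t_l})$ with $t_l\to0$. If LICQ holds at $\bar z$, then $\bar z$ is a local minimizer, and hence a B-stationary point, of (1).*

*Proof* By Theorem 3.1, some path (9) of second-order points tends to $\bar z$. Along it, $\eta_{ij}\to\bar\eta_{ij}$, where $\bar\eta_{ij}=\exp(-a_{ij}^T\xi)>0$ for $j\in A_i$ and $\bar\eta_{ij}=0$ otherwise.

Let $J(t)$ have as rows the gradients of the $G_i(t,\cdot)$ at $z(t)$, of $h$, and of the components of $g$ active at $\bar z$. By LICQ, $J(t)$ tends to a matrix $\bar J$ of full row rank. Hence the multipliers converge to some $(\bar\nu,\bar\lambda,\bar\mu)$, and every vector of $\ker\bar J$ is a limit of vectors of $\ker J(t)$. Thus (3) holds in the limit, and so does (4) for $d\in\ker\bar J$.

Suppose that $A_i$ contains two indices $j\ne j'$. Choose $d$ with $a_{ij}^Td=\bar\eta_{ij'}$ and $a_{ij'}^Td=-\bar\eta_{ij}$, orthogonal to the other vectors in LICQ. Then $d\in\ker\bar J$, and (4) gives $\bar\nu_i\ge0$.

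For $z\in\mathcal F$ near $\bar z$, we have $G_{ij}(z)=0$ whenever $A_i=\{j\}$. Consequently

$$f(z)-f(\bar z)=\sum_i\bar\nu_i\sum_{j\in A_i}\bar\eta_{ij}G_{ij}(z)-\bar\lambda^Tg(z)\ge0.\qquad\square$$

Without a constraint qualification, $\mathcal F_0$ can be much smaller than $\mathcal F$. To see this, note that $(\mathbf P_t)$ replaces a pair $(a,b)$ by $a>0$, $b=t\psi_0(a/t)$, where

$$\psi_0(s)=-\ln(1-e^{-s})=\sum_{l\ge1}\frac{e^{-ls}}l.\tag{11}$$

**Proposition 3.1** *For every nonempty finite union of polytopes $T\subset[0,1]^N$, there is an instance of (1) with $k=2$, $\mathcal F=[0,1]^N\times\{0\}$ and $\mathcal F_0=T\times\{0\}$.*

*Proof* By the distributive law, there are finitely many affine functions $\ell_j$ ($j\ge1$) and a family $\mathcal J$ of index sets such that

$$T=\{x\in[0,1]^N\mid\min_{j\in J}\ell_j(x)\le0\text{ for all }J\in\mathcal J\}.$$

Scale them so that $|\ell_j|\le1$ on the cube. Take variables $x,y$ with components in $[0,1]$, the pairs $(2,y_0)$ and $(2+\ell_j(x),y_j)$, and the inequalities $y_0\le\sum_{j\in J}y_j$ for $J\in\mathcal J$. Then $\mathcal F$ is as stated.

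In $(\mathbf P_t)$ we have $y_0=t\psi_0(2/t)$ and $y_j=t\psi_0((2+\ell_j(x))/t)$, so $y\to0$ uniformly. If $\ell_j(x)\le0$, then $y_j\ge y_0$. Hence every $x\in T$ is feasible for small $t$. If $\ell_j(x)\ge\varepsilon>0$, then $y_j\le e^{-\varepsilon/t}y_0$ by (11). Hence every point outside $T$ has a neighborhood that is infeasible for small $t$. □

## 4 Convergence rate of other smoothing methods

In this section $k=2$. A *smoothing curve* is a convex decreasing bijection $\psi:(0,\infty)\to(0,\infty)$. Problem $(\mathbf P_t^\psi)$ is obtained from (1) by replacing each pair $(a,b)$ with

$$a>0,\qquad b=t\psi(a/t).$$

The aggregation method has $\psi=\psi_0$, and the Fischer–Burmeister method has $\psi(s)=1/s$. The following example uses the familiar device of repeated squaring. Both methods converge to its unique solution, at very different rates.

*Example 4.1* Take variables $x_j\in[0,\frac12]$ and $p_j,q_j,y\in[0,1]$ for $j=0,\dots,N$. Minimize $\sum_jx_j$ subject to the pairs

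$$(1-x_j,p_j),\qquad(1+x_j,q_j),\qquad(1,y),\qquad(x_N,x_N)$$

and the inequalities

$$2(p_j+q_j-2y)\ge p_{j+1}-y,\qquad j=0,\dots,N-1.\tag{12}$$

The unique solution is the origin. Let $0<t\le\frac12$.

For $\psi(s)=1/s$ we obtain $x_N=t$, and (12) becomes

$$\frac{4x_j^2}{1-x_j^2}\ge\frac{x_{j+1}}{1-x_{j+1}}.$$

The choice $x_j=\frac12(2t)^{2^{j-N}}$ is feasible, because it gives $x_{j+1}=2x_j^2\le\frac12$. Conversely, every feasible point satisfies $6x_{j+1}\le(6x_j)^2$. So the optimal value lies between

$$\tfrac16\,t^{2^{-N}}\quad\text{and}\quad\tfrac{N+1}2\,(2t)^{2^{-N}}.$$

An error of at most $1/12$ therefore requires $t\le2^{-2^N}$.

For $\psi_0$, take $x_j=t\ln2$ for all $j$. The bounds hold, and by (11) each inequality (12) reads

$$\sum_{l\ge1}(2^l+2^{1-l}-3)\,\tau^l/l\ge0,$$

which is true term by term. Hence $0\le v(t)\le(N+1)t\ln2$.

The next theorem shows that the tail of the curve is responsible for this difference. We need an elementary lemma. Write $\Delta_aF(r)=F(r)-F(r-\ln a)$.

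**Lemma 4.1** *Let $F$ be continuous. Suppose that $|\Delta_2F(r)|\le\epsilon(r)$ for large $r$, where $\epsilon$ is decreasing and integrable, and that $\Delta_3F$ has a finite limit at $+\infty$. Then $F$ has a finite limit $F_\infty$, and $|F(r)-F_\infty|\le2\int_r^\infty\epsilon$ for large $r$.*

*Proof* On a half-line, $F(r+l\ln2)$ converges uniformly as $l\to\infty$ to a continuous function $Q$ of period $\ln2$. Moreover,

$$|F(r)-Q(r)|\le\sum_{l\ge1}\epsilon(r+l\ln2)\le2\int_r^\infty\epsilon.$$

The function $\Delta_3Q$ is periodic and has a limit, so it is constant. The constant is zero because $Q$ is bounded. Thus $Q$ has the incommensurable periods $\ln2$ and $\ln3$, and is constant. □

**Theorem 4.1** *Let $\psi$ be a smoothing curve with $\psi(s)\ge\exp(-s^N)$ for some $N\ge1$ and all large $s$. Consider the instances of (1) with $k=2$ and integer data for which $(\mathbf P_t^\psi)$ is feasible for all small $t$. Suppose that for each of them the optimal value of $(\mathbf P_t^\psi)$ is $v_0+O(t)$ for some number $v_0$. Then there are $A,\gamma,\kappa>0$ such that*

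$$\psi(s)=Ae^{-\gamma s}\big(1+O(e^{-\kappa s})\big)\qquad(s\to\infty).$$

*Proof* Put $\phi=\psi^{-1}$ and $s=1/t$, and measure all variables in units of $t$. The constant $1$ then becomes $s$, and homogeneous linear constraints are unchanged. A pair $(a,b)$ imposes $b=\psi(a)$, or equivalently $a=\phi(b)$. A pair $(a,a)$ imposes $a=\sigma$, the fixed point of $\psi$.

Expressions built from $s$, $\sigma$, $\psi$, $\phi$ and integer linear combinations can therefore be represented by auxiliary variables. We restrict all variables to $[0,s]$, that is, to $[0,1]$ in the original units. For large $s$ these bounds do not affect the optimal values of the three instances below. By hypothesis, each scaled optimal value, whether a minimum or a maximum, has the form

$$V(s)=\alpha s+O(1).\tag{13}$$

*Step 1: the tail decays at least exponentially.* The constraints $y=\psi(s)$ and $\psi(u)=2y$, with objective $u$, give

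$$V_1(s)=\phi(2\psi(s)).$$

Since $V_1(s)<s$ and $V_1(s)\to\infty$, its coefficient in (13) satisfies $0<\alpha\le1$.

Suppose that $\alpha<1$, and choose $\theta\in(\alpha,1)$. Then $\psi(\theta s)\le2\psi(s)$ for large $s$. By iteration,

$$\psi(\varepsilon s)=O(\psi(s))\quad\text{for every fixed }\varepsilon>0.\tag{14}$$

Consider the second instance,

$$V_2(s)=\max\{u\mid\psi(u)-\psi(u+\sigma)\ge\psi(s)\}.$$

Every feasible $u$ is less than $s$, and every fixed $u>0$ is feasible for large $s$. Thus $V_2(s)\to\infty$, and (13) gives $V_2(s)\ge2\varepsilon s$ for some $\varepsilon>0$ and all large $s$. At $u=V_2(s)$, convexity yields

$$\psi(s)\le\psi(u)-\psi(u+\sigma)\le\sigma\,\frac{\psi(u/2)-\psi(u)}{u/2}\le\frac{\sigma\,\psi(\varepsilon s)}{\varepsilon s}.$$

This contradicts (14). Hence $\alpha=1$.

Define $\Lambda(r)=\phi(e^{-r})$, which is continuous and increases to infinity. For $s=\Lambda(r)$ we have $\Delta_2\Lambda(r)=s-V_1(s)$, which is bounded for large $r$. The same holds for $\Delta_3\Lambda$, since $0<\Delta_3\Lambda\le\Delta_4\Lambda$. It also follows that $\Lambda(r)=O(r)$. So there is $\kappa_1>0$ with

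$$\psi(s)\le e^{-\kappa_1s}\quad\text{for large }s.\tag{15}$$

*Step 2: second differences of $\Lambda$ are small.* Fix $a,b\in\{2,3\}$. With $s=\Lambda(r)$ and $y=\psi(s)$, put

$$D(r)=\Delta_a\Delta_b\Lambda(r)=s-\phi(ay)-\phi(by)+\phi(aby).$$

By Step 1, $D$ is bounded for large $r$. The third instance maximizes $u$ subject to $\psi(u)\ge y+D$ and $\psi(u)\ge y-D$. Its value is

$$V_3(s)=\phi(y+|D(r)|)\in(0,s].$$

Suppose that its coefficient in (13) is zero. Then $V_3$ is bounded, and since $y\to0$, the function $|D|$ is eventually bounded away from zero. By continuity $D$ eventually has constant sign. Summing $D$ over the points $r+l\ln a$ shows that $\Delta_b\Lambda$ is unbounded, contrary to Step 1.

The coefficient is therefore positive. Using (15), we find $\kappa_2>0$ such that

$$|\Delta_a\Delta_b\Lambda(r)|\le\psi(V_3(s))\le e^{-\kappa_2\Lambda(r)}\tag{16}$$

for $a,b\in\{2,3\}$ and large $r$.

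*Step 3: summation.* The lower bound on $\psi$ gives $\Lambda(r)\ge r^{1/N}$ for large $r$. So the right side of (16) is at most $\epsilon(r)=\exp(-\kappa_2r^{1/N})$. Both $\epsilon$ and $\epsilon_1(r)=2\int_r^\infty\epsilon$ are decreasing and integrable.

By Lemma 4.1, $\Delta_2\Lambda$ and $\Delta_3\Lambda$ have finite limits. Writing the first limit as $\delta\ln2$, we have $|\Delta_2\Lambda-\delta\ln2|\le\epsilon_1$. Applying the lemma again, now to $\Lambda(r)-\delta r$, gives a constant $\ell$ with

$$\Lambda(r)=\delta r+\ell+O\Big(\int_r^\infty\epsilon_1\Big).\tag{17}$$

Here $\delta>0$ because $\Lambda(r)\to\infty$. In particular $\Lambda(r)\ge\delta r/2$ for large $r$. By (16), we may repeat the argument with $\epsilon(r)=e^{-\kappa_2\delta r/2}$, so the remainder in (17) is exponentially small.

For $s=\Lambda(r)$ it follows that $r=(s-\ell)/\delta+O(e^{-\kappa s})$ for some $\kappa>0$. Since $\psi(s)=e^{-r}$, the theorem holds with $\gamma=1/\delta$ and $A=e^{\ell/\delta}$. □

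## 5 Further remarks

Theorem 4.1 determines only the tail of the curve, and uniqueness of the whole curve is false. The expansion of the optimal value in Corollary 3.1 holds, by the same proof, for every smoothing curve whose image under $(a,b)\mapsto(e^{-a},e^{-b})$ is definable. An example is $e^{-a}+e^{-b}+e^{-a-b}=1$.

The estimate for the feasible sets does not involve the objective. For any Lipschitz objective, the optimal values therefore still converge at the rate $O(t)$ whenever the smoothed problems are feasible. Their limits are $\min_{\mathcal F_0}f$ for $(\mathbf P_t)$ and $v^*$ for $(\mathbf R_t)$.

The constraints, however, must be affine. Minimize $x$ over $x,a,b,u\in[0,1]$ subject to the pairs $(u,u)$ and $(a,b)$ and the quadratic constraints $b\ge u^2$ and $xa\ge u$. The optimal value is $0$. In $(\mathbf P_t)$ we have $u=t\ln2$, and since $\psi_0$ is its own inverse, the largest admissible $a$ is $t\psi_0(t\ln^22)$. Hence, for small $t$,

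$$v(t)=\frac{\ln2}{\psi_0(t\ln^22)}\sim\frac{\ln2}{\ln(1/t)}.$$

Finally, the bounds for rational data say how small $t$ needs to be. They do not bound the cost of solving the smoothed problems, which remain nonconvex.
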